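\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\def\RB{{\mathbb R}}
\def\EB{{\mathbb E}}
\def\PB{{\mathbb P}}
\def\CM{{\mathcal C}}
\def\EM{{\mathcal E}}
\def\FM{{\mathcal F}}
\def\OM{{\mathcal O}}
\def\tr{\mathop{\rm tr}}
\def\rk{\mathop{\rm rank}}
\def\lsr{{\rm lsr}}

\begin{document}

\mainmatter

\title{Sharp Success Probabilities for Random Sampling:\\
Matrix Chernoff Bounds and $\ell_2$ Regression below $d\ln d$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp Success Probabilities for Random Sampling}
\institute{}
\maketitle

\begin{abstract}
A least squares problem with $n$ rows and $d$ columns can be solved approximately from $c$ sampled rows.
The standard guarantees rest on the matrix Chernoff bound, by which the sample preserves the spectrum with probability at least $1-2de^{-q}$, where $q$ is the scalar Chernoff exponent.
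This says nothing when $q<\ln d$.
Marcus, Spielman, and Srivastava showed that good samples still exist when $q$ is a constant, but their theorem does not say how many there are.

We determine the worst-case success probability across this whole range.
For every $\eta>0$ it is at least $\exp(-de^{-(1-\eta)q})$ as soon as $q$ exceeds a constant that depends only on $\eta$.
This holds for independent sampling and for sampling without replacement, and the exponent $q$ is optimal.
For regression with matrix coherence $\mu$, we show that $c\ge C(\eta)\mu d/\epsilon$ uniformly sampled rows give $1+\epsilon$ accuracy with probability at least $\frac12\exp(-de^{-(1-\eta)c/(\mu d)})$.
This exponent is also optimal.
\end{abstract}

\section{Introduction}

Let $X\in\RB^{n\times d}$ have rank $d$ and let $y\in\RB^n$.
The least squares regression (LSR) problem asks for the minimizer $\beta_\lsr$ of $\|y-X\beta\|^2$.
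When $n\gg d$, a cheap substitute is to draw a matrix $S$ that selects and rescales about $c$ rows, and to compute
\begin{equation}\label{eq:sketch}
\tilde\beta_S=(SX)^\dagger Sy .
\end{equation}
The sample is a success if
\begin{equation}\label{eq:goal}
\|y-X\tilde\beta_S\|^2\le(1+\epsilon)\,\|y-X\beta_\lsr\|^2 .
\end{equation}

Wang \cite{wang} showed that leverage score sampling achieves (\ref{eq:goal}) with probability $0.8$ from $\OM(d\ln d+d/\epsilon)$ rows.
For uniform sampling he obtained the factor $2.2$, with probability $0.05$, from $1000\mu d(\ln d+7)$ rows, where $\mu$ is the coherence of $X$.
He also pointed out that a small success probability is useful, because candidate solutions are cheap to compare: one can draw $t$ samples and keep the best (Algorithm~\ref{alg:best}).
This raises the question of how the success probability depends on $c$ when it is not required to be large.

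The obstacle is the spectral part of the analysis.
Let $M=\sum_j v_jv_j^T$ be a sum over sampled vectors in $\RB^d$, with $\|v_j\|^2\le\delta$ and $\EB M=I$.
For $0<\theta_1<1<\theta_2$ put
\begin{equation}\label{eq:q}
h(\theta)=\theta\ln\theta-\theta+1,\qquad q=\min\{h(\theta_1),h(\theta_2)\}/\delta .
\end{equation}
Two results describe the two ends of the range of $q$.
\begin{itemize}
\item {\bf High Probability.}
The matrix Chernoff bound \cite{tropp11,tropp12} gives
\begin{equation}\label{eq:chernoff}
\PB\{\theta_1I\preceq M\preceq\theta_2I\}\ge1-2de^{-q}.
\end{equation}
It needs $q>\ln d$, which is the source of the term $d\ln d$.
\item {\bf Positive Probability.}
The solution of the Kadison--Singer problem \cite{mss} shows, for independent vectors, that $\|M\|\le(1+\sqrt\delta)^2$ with positive probability.
This corresponds to constant $q$.
\end{itemize}
If $M$ is diagonal with independent Poisson-like entries, the success probability is about $(1-e^{-q})^d\approx\exp(-de^{-q})$.
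That computation uses $d$ independent coordinates, and a general $M$ has no such structure.

\subsection{Contributions}

We prove that the diagonal case is nevertheless the worst one, to first order in the exponent.
Theorem~\ref{thm:chernoff} states that
\[
\PB\{\theta_1I\preceq M\preceq\theta_2I\}\ge\exp\big(-de^{-(1-o(1))q}\big),
\]
where $o(1)$ tends to zero as $q\to\infty$, uniformly in $d$ and in all other parameters.
For constant $q$ this is a two-sided Kadison--Singer theorem.
For $q>\ln d$ it agrees with (\ref{eq:chernoff}) up to the $o(1)$.
In between, it gives the proportion of good samples with the exact Chernoff rate.

For regression, Theorem~\ref{thm:regression} shows that uniform sampling achieves (\ref{eq:goal}) with probability at least
\[
\tfrac12\exp\big(-de^{-(1-\eta)c/(\mu d)}\big)\qquad\text{whenever}\qquad c\ge C(\eta)\,\mu d/\epsilon .
\]
The same holds for leverage score sampling with $\mu$ replaced by $1$.
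Theorem~\ref{thm:optimal} shows that both exponents are optimal.
It follows that, for the best of $t$ samples, the term $\mu d\ln d$ is replaced by
\[
(1+o(1))\,\mu d\,\ln\frac{d}{\ln t},
\]
and that the leading constant $1$ cannot be lowered.

\begin{algorithm}[tb]
\caption{The Best of $t$ Samples.}
\label{alg:best}
\begin{small}
\begin{algorithmic}[1]
\STATE {\bf Input:} $X\in\RB^{n\times d}$, $y\in\RB^n$, sample size $c$, number of trials $t$.
\STATE Draw $t$ independent sampling matrices $S$, each with sample size $c$;
\STATE Compute $\tilde\beta_S$ by (\ref{eq:sketch}) for each of them;
\RETURN the candidate with the smallest value of $\|y-X\tilde\beta_S\|$.
\end{algorithmic}
\end{small}
\end{algorithm}

\section{Preliminaries and Previous Work}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $[n]=\{1,\dots,n\}$.
Projectors are orthogonal.
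Let the columns of $U\in\RB^{n\times d}$ be an orthonormal basis of the range of $X$, and let $u_i^T$ be the $i$-th row of $U$.
The leverage scores are $l_i=\|u_i\|^2$, and the coherence is $\mu=\frac nd\max_il_i\ge1$.
The optimal residual is $y^\perp=y-X\beta_\lsr$, and $U^Ty^\perp=0$.
We consider two sampling methods.
\begin{itemize}
\item {\bf Uniform Sampling.}
A uniformly random set of $c\le n$ rows is kept, and each kept row is multiplied by $\sqrt{n/c}$.
\item {\bf Leverage Score Sampling} \cite{dmm}.
Row $i$ is kept independently with probability $p_i=\min\{1,cl_i/d\}$ and is multiplied by $p_i^{-1/2}$.
\end{itemize}

Two lines of earlier work remove the logarithm from bounds like (\ref{eq:chernoff}).
\begin{itemize}
\item {\bf Existence and Construction.}
Selection rules that inspect $X$ give spectral approximations with $\OM(d)$ weighted rows \cite{bss}, and achieve (\ref{eq:goal}) with $\OM(d/\epsilon)$ weighted rows \cite{chenprice}.
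With prescribed weights, good subsets exist by \cite{mss}.
Kyng, Luh, and Song \cite{kls} proved a variance form of that theorem, and Ezeunala and Jiang \cite{ej} gave a polynomial-time algorithm.
These results produce one good subset.
The diagonal example shows that good subsets can be exponentially rare \cite{ms}.
\item {\bf Small-Ball Estimates.}
These are the results closest to ours.
Reis and Rothvoss \cite{rr} studied the Gaussian measure of spectral norm balls in order to construct sparsifiers.
Akbas and Sra \cite{as1} (see also \cite{bk}) proved that a symmetric Gaussian series with matrix variance at most $1$ has norm below $4$ with probability $e^{-\OM(d)}$.
For $m\le d$ summands of norm at most $1$, they obtain probability $e^{-\OM(m)}$ at radius $\OM(\sqrt m\,\ln^2(2d/m))$.
They also study small-ball inequalities for random signs \cite{as2}.
Our Lemma~\ref{lem:smallball} is an estimate of the type $e^{-\OM(d)}$, and it is only the starting point of the proof.
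To our knowledge, the exponent $de^{-(1-o(1))q}$ is new.
\end{itemize}

\section{Main Results}

Our first theorem extends the matrix Chernoff bound for rank-one summands to the range $q<\ln d$.

\begin{theorem}[Spectral Approximation]\label{thm:chernoff}
For every $\eta\in(0,1)$ there is a number $q_0=q_0(\eta)$ with the following property.
Let $v_1,v_2,\dots$ be finitely many random vectors in $\RB^d$ that are either independent with finite supports, or drawn uniformly without replacement from a finite list.
Suppose that $\|v_j\|^2\le\delta$ always, and that $M=\sum_jv_jv_j^T$ has mean $I$.
Let $0<\theta_1<1<\theta_2$ and define $q$ by (\ref{eq:q}).
If $q\ge q_0$, then
\[
\PB\{\theta_1I\preceq M\preceq\theta_2I\}\;\ge\;\exp\big(-d\,e^{-(1-\eta)q}\big).
\]
\end{theorem}

The theorem applies to $M=U^TS^TSU$, with $\delta=\mu d/c$ for uniform sampling and $\delta=d/c$ for leverage score sampling.
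In the second case a row with $p_i=1$ contributes a deterministic term, which we cut into terms of norm at most $\delta$.

\begin{theorem}[Regression]\label{thm:regression}
For every $\eta\in(0,1)$ there is a number $C=C(\eta)$ with the following property.
Let $\epsilon\in(0,1]$ and use uniform sampling with $c\ge C\mu d/\epsilon$.
Then with probability at least
\[
\tfrac12\exp\big(-d\,e^{-(1-\eta)c/(\mu d)}\big)
\]
the matrix $SX$ has rank $d$ and
\[
\|y-X\tilde\beta_S\|^2\le(1+\epsilon)\|y^\perp\|^2,\qquad
\|\beta_\lsr-\tilde\beta_S\|^2\le\frac{\epsilon}{\sigma_{\min}^2(X)}\|y^\perp\|^2 .
\]
The same statement holds for leverage score sampling with $\mu$ replaced by $1$.
\end{theorem}

\begin{theorem}[Optimality]\label{thm:optimal}
Let $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] Fix $0<\theta_1<1<\theta_2$.
For all sufficiently small $\delta$ and every $d$, there are independent vectors as in Theorem~\ref{thm:chernoff} with
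$\PB\{\theta_1I\preceq M\preceq\theta_2I\}\le\exp(-de^{-(1+\eta)q})$.
\item[(b)] Suppose that $\mu\ge1$, that $n/(\mu d)$ is an integer, and that $c/n+1/(\mu d)\le\eta/2$.
There are $X$ of coherence $\mu$ and $y$ such that, for every $\epsilon$, uniform sampling achieves (\ref{eq:goal}) with probability at most
$\exp(-de^{-(1+\eta)c/(\mu d)})$.
For $\mu=1$ the same holds for leverage score sampling.
\end{enumerate}
\end{theorem}

Now run Algorithm~\ref{alg:best} with uniform sampling and $t\ge2$.
If
\[
c\;\ge\;\max\Big\{\frac{C\mu d}{\epsilon},\;\frac{\mu d}{1-\eta}\ln\frac{2d}{\ln t}\Big\},
\]
then each trial succeeds with probability at least $1/(2\sqrt t)$, so the output satisfies (\ref{eq:goal}) with probability at least $1-e^{-\sqrt t/2}$.
If instead $c\le\frac{\mu d}{1+\eta}\ln\frac{d}{2\ln t}$, then on the instance of Theorem~\ref{thm:optimal}(b) the output satisfies (\ref{eq:goal}) with probability at most $1/t$.

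Thus, for fixed $\epsilon$, a bounded number of trials needs $(1+o(1))\mu d\ln d$ rows in the worst case.
Polynomially many trials do not change the leading constant, while $e^{\OM(d)}$ trials remove the logarithm.
The constants $q_0$ and $C$ given by our proofs are large, and we have not tried to optimize them.

\section{Proof}

Section~\ref{sec:lemmas} collects the tools.
Sections~\ref{sec:p1}, \ref{sec:p2}, and \ref{sec:p3} prove Theorems~\ref{thm:chernoff}, \ref{thm:regression}, and \ref{thm:optimal}, and can be read independently of each other.

The first two theorems share one idea.
We reveal the sample in stages.
At each stage only about $de^{-q}$ eigenvalues are near the ends of the allowed interval (Lemma~\ref{lem:count}).
The next increment can be made very small on the span of their eigenvectors, at a cost in probability that is exponential only in the dimension of that span (Lemma~\ref{lem:smallball}).
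For Theorem~\ref{thm:chernoff} we must also bound the increment on the rest of the space, and this takes most of the work.

\subsection{Key Lemmas}\label{sec:lemmas}

The first four lemmas are known.

\begin{lemma}[Deterministic Error, \cite{dmms}]\label{lem:det}
Suppose $M=U^TS^TSU$ is invertible, and let $z=M^{-1}U^TS^TSy^\perp$.
Then $\|y-X\tilde\beta_S\|^2=\|y^\perp\|^2+\|z\|^2$ and $\|\beta_\lsr-\tilde\beta_S\|\le\|z\|/\sigma_{\min}(X)$.
\end{lemma}

A real polynomial is {\it real stable} if it has no zero whose coordinates all have positive imaginary part.
For symmetric $Y$ and $B_i\succeq0$, the polynomial $\det(Y+\sum_iz_iB_i)$ is real stable unless it is zero.
A point $z$ is {\it above the roots} of $p$ if $p>0$ on $z+\RB_{\ge0}^m$.
We write $\Phi_p^i=\partial_ip/p$.

\begin{lemma}[\cite{mss}, Section 4, Lemmas 5.9 and 5.10, Corollary 1.5]\label{lem:mss}
\begin{enumerate}
\item[(a)] Let $Y$ be symmetric, let $v_i$ be independent random vectors with finite supports, and let $B_i=\EB v_iv_i^T$. Then
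\[
\EB\det\Big(xI+Y-\sum_iv_iv_i^T\Big)=\prod_i(1-\partial_{z_i})\det\Big(xI+Y+\sum_iz_iB_i\Big)\Big|_{z=0},
\]
and this polynomial in $x$ has only real roots.
\item[(b)] Let $p$ be real stable, let $z$ be above its roots, and suppose $\Phi_p^j(z)\le1-1/\gamma$ for some $\gamma>0$.
Then $\tilde p=(1-\partial_j)p$ is real stable, $z+\gamma e_j$ is above its roots, and $\Phi^i_{\tilde p}(z+\gamma e_j)\le\Phi_p^i(z)$ for all $i$.
\item[(c)] If $\sum_iw_iw_i^T\preceq I$ and $\|w_i\|^2\le\delta$, then the indices can be split into $L$ classes $J$, each with
$\|\sum_{i\in J}w_iw_i^T\|\le(L^{-1/2}+\delta^{1/2})^2$.
\end{enumerate}
\end{lemma}

In \cite{mss}, part (a) is stated for $Y=0$, and its proof covers any symmetric $Y$.
Part (c) is stated for $\sum_iw_iw_i^T=I$, and one reduces to that case by adding short vectors.

\begin{lemma}[Gaussian Correlation, \cite{royen}]\label{lem:gci}
If $g$ is a standard Gaussian vector and $K_1,K_2$ are closed convex sets that are symmetric about the origin, then
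$\PB\{g\in K_1\cap K_2\}\ge\PB\{g\in K_1\}\,\PB\{g\in K_2\}$.
\end{lemma}

\begin{lemma}[Reverse Hypercontractivity, \cite{morss}, Section 3]\label{lem:rhc}
Let $\xi$ be uniform on $\{\pm1\}^m$, and let $\xi'$ be obtained by flipping each coordinate independently with probability $\alpha\in(0,\frac12]$.
Then for all sets $A,B\subseteq\{\pm1\}^m$,
\[
\PB\{\xi\in A,\ \xi'\in B\}\ge\big(\PB\{\xi\in A\}\,\PB\{\xi\in B\}\big)^{1/(2\alpha)} .
\]
\end{lemma}

The next lemma counts outlying eigenvalues.
Bounds of this form for sums of extreme eigenvalues are due to Huang \cite{huang}.
We need a version for conditional expectations.

\begin{lemma}[Few Outliers]\label{lem:count}
Let $M$ be a sum of positive semidefinite $d\times d$ matrices of trace at most $\delta$, which are either independent or drawn uniformly without replacement from a finite list.
Let $\FM$ be any $\sigma$-field.
If $\theta>1$ and $\EB M\preceq I$, let $\nu$ be the number of eigenvalues of $\EB[M|\FM]$ that are at least $\theta$.
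If $0<\theta<1$ and $\EB M\succeq I$, let $\nu$ be the number that are at most $\theta$.
Put $w=de^{-h(\theta)/\delta}$.
Then
\[
\PB\{\nu\ge k\}\le(ew/k)^k\qquad\text{for all integers }k\ge1 .
\]
In particular, $\PB\{\nu\ge k\}\le e^{-k}$ for all real $k\ge8w$.
\end{lemma}

\begin{proof}
Let $k\le d$.
For symmetric $W$, let $W^{[k]}$ be the operator on $\bigwedge^k\RB^d$ that maps $x_1\wedge\dots\wedge x_k$ to $\sum_jx_1\wedge\dots\wedge Wx_j\wedge\dots\wedge x_k$.
It is linear in $W$, and its eigenvalues are the sums of $k$ eigenvalues of $W$ with distinct indices.
So each summand $W$ of $M$ has $0\preceq W^{[k]}\preceq\delta I$.
Take $\lambda=\ln\theta$.
The Laplace transform form of the matrix Chernoff bound (\cite{tropp12}, Lemmas 3.4 and 5.8; see \cite{gn,tropp11} for sampling without replacement) gives
\[
\EB\tr\exp\big(\lambda M^{[k]}/\delta\big)\le\tr\exp\big((e^\lambda-1)\,\EB M^{[k]}/\delta\big)\le\tbinom dk e^{(\theta-1)k/\delta}.
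\]
Since $\tr\exp$ is convex, the same bound holds with $\EB[M|\FM]$ in place of $M$.
When $\nu\ge k$, the trace for $\EB[M|\FM]$ is at least $e^{\lambda\theta k/\delta}$.
Markov's inequality gives $\PB\{\nu\ge k\}\le\binom dke^{-kh(\theta)/\delta}\le(ew/k)^k$.
\qed
\end{proof}

The last tool is a counting form of the theorem of \cite{kls}, for rectangular matrices.
The reduction to two moments and the barrier argument follow \cite{kls,mss}.
A determinant is also used as a minorant of the indicator of the norm ball in \cite{as1}.

\begin{lemma}[Small Ball]\label{lem:smallball}
Let $A_1,\dots,A_m$ be real $d_1\times d_2$ matrices of rank at most one.
Let $\xi_i$ be independent centered random variables with finite variances $\tau_i^2$.
Suppose $\sum_i\tau_i^2A_iA_i^T\preceq\sigma^2I$ and $\sum_i\tau_i^2A_i^TA_i\preceq\sigma^2I$.
Then
\[
\PB\Big\{\Big\|\sum_i\xi_iA_i\Big\|\le6\sigma\Big\}\;\ge\;\exp\Big(-\frac1{18\sigma^2}\sum_i\tau_i^2\|A_i\|^2\Big).
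\]
\end{lemma}

\begin{proof}
After discarding zero terms and rescaling, $\tau_i=\sigma=1$.
Write $A_i=a_ib_i^T$ with $\|a_i\|^2=\|b_i\|^2=\|A_i\|\le1$.
Let $D=d_1+d_2$ and $v_i^\pm=(a_i;\pm b_i)\in\RB^D$, and put
\[
\hat A_i=\begin{pmatrix}0&A_i\\A_i^T&0\end{pmatrix},\qquad
B_i=\begin{pmatrix}a_ia_i^T&0\\0&b_ib_i^T\end{pmatrix}.
\]
Then $\pm\hat A_i=v_i^\pm(v_i^\pm)^T-B_i$, $\tr B_i=2\|A_i\|$, and $\sum_i\|A_i\|B_i\preceq I$.

{\it Real roots.}
Let $\zeta_i$ be any independent variables, with means $m_i$ and finite standard deviations $s_i$.
Since $\rk\hat A_i\le2$, the determinant below has degree at most two in each $\zeta_i$.
So we may replace $\zeta_i$ by $m_i\pm s_i$ with a uniform sign.
Lemma~\ref{lem:mss}(a) gives
\begin{equation}\label{eq:mixed}
\EB\det\Big(xI-\sum_i\zeta_i\hat A_i\Big)
=\prod_i(1-\partial_{z_i})\det\Big(xI-\sum_im_i\hat A_i+\sum_iz_is_iB_i\Big)\Big|_{z=(1,\dots,1)},
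\end{equation}
and this monic polynomial has only real roots.
Define
\[
f_k(x)=\EB\Big[\det\Big(xI-\sum_i\xi_i\hat A_i\Big)\;\Big|\;\xi_1,\dots,\xi_k\Big].
\]

{\it The value $f_0(6)$.}
Fix $x\ge5$ and let $p(z)=\det(xI+\sum_iz_iB_i)$.
At the point $z_i=-\|A_i\|$ the matrix is at least $4I$.
So this point is above the roots of $p$, and there
\[
\Phi_p^i\le\frac{\|A_i\|}2\le1-\frac1{1+\|A_i\|}.
\]
Apply Lemma~\ref{lem:mss}(b) for $i=1,\dots,m$ in turn, with $\gamma=1+\|A_i\|$.
By (\ref{eq:mixed}) we get $f_0(x)>0$.
The spectrum of $\sum_i\xi_i\hat A_i$ is symmetric about zero, so $f_0$ is even or odd.
Hence $f_0(x)=x^D\prod_j(1-\lambda_j^2/x^2)$ with $0<\lambda_j<5$.
The coefficient of $x^{D-2}$ gives $\sum_j\lambda_j^2=\EB\|\sum_i\xi_iA_i\|_F^2=\sum_i\|A_i\|^2$.
Since $1-u\ge e^{-2u}$ on $[0,25/36]$,
\begin{equation}\label{eq:f0}
f_0(6)\ge6^D\exp\Big(-\frac1{18}\sum_i\|A_i\|^2\Big).
\end{equation}

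{\it Counting.}
Let $\EM_k$ be the event that all roots of $f_0,\dots,f_k$ are below $6$.
Suppose $\EM_k$ holds and $f_{k+1}(6)>0$.
Every convex combination of $f_k$ and $f_{k+1}$ has the form (\ref{eq:mixed}), with the law of $\xi_{k+1}$ mixed with a point mass.
It is therefore monic, real-rooted, and positive at $6$.
Roots move continuously along this segment and cannot cross $6$, so $\EM_{k+1}$ holds.
Conversely, $\EM_{k+1}$ implies $f_{k+1}(6)>0$.
Thus
\[
\EB\big[f_{k+1}(6)1_{\EM_{k+1}}\big]=\EB\big[\max\{f_{k+1}(6),0\}1_{\EM_k}\big]\ge\EB\big[f_k(6)1_{\EM_k}\big].
\]
On $\EM_m$, the singular values $\sigma_j$ of $\sum_i\xi_iA_i$ are below $6$, and $f_m(6)=6^D\prod_j(1-\sigma_j^2/36)\le6^D$.
So $6^D\,\PB(\EM_m)\ge f_0(6)$, and (\ref{eq:f0}) finishes the proof.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:chernoff}}\label{sec:p1}

We first obtain probability $\exp(-de^{-q})$ at radius $\OM(\sqrt q)$ for Gaussian coefficients.
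We then transfer this to random signs.
Finally we generate the sample from random signs and recover the exact exponent.

In Lemmas~\ref{lem:gauss} and~\ref{lem:signs}, $A_1,\dots,A_m$ are $d\times d$ matrices of rank at most one, and
\[
H_i=\tfrac12(A_i+A_i^T),\qquad V(J)=\sum_{i\in J}(A_iA_i^T+A_i^TA_i).
\]
We assume $V([m])\preceq\sigma^2I$, which implies $\sum_iH_i^2\preceq\sigma^2I$.

\begin{lemma}[Gaussian Coefficients]\label{lem:gauss}
Let $G=\sum_ig_iH_i$, where $g$ is standard Gaussian.
For every projector $P$ and every $q\ge1$,
\[
\PB\{\|PG\|\le6\sigma\}\ge e^{-\rk P},\qquad
\PB\{\|G\|\le200\sqrt q\,\sigma\}\ge\exp(-de^{-q}).
\]
\end{lemma}

\begin{proof}
Take $\sigma=1$.
We have $\sum_i\|PA_i\|^2=\tr(P\sum_iA_iA_i^T)\le\rk P$, and the same for $PA_i^T$.
Apply Lemma~\ref{lem:smallball} to $\sum_ig_iPA_i$ and to $\sum_ig_iPA_i^T$, and combine the two events by Lemma~\ref{lem:gci}.
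This proves the first inequality.

Let $\varphi(t)=-\ln\PB\{\|G\|\le t\}$.
We claim that
\begin{equation}\label{eq:rec}
\varphi(t)\le16\,\varphi(2t)+1024\,d\,e^{-t^2/512}\qquad(t\ge192).
\end{equation}
Put $\tau=t/16$, $w=2de^{-\tau^2/2}$, and $Y(G)=2e^{-\tau^2}\tr\cosh(\tau G)$.
The function $Y$ is even and convex in $g$.
It is strictly larger than the number of eigenvalues of $G$ outside $[-\tau,\tau]$, which we call {\it large}.
The bound $\EB\tr e^{\pm\tau G}\le de^{\tau^2/2}$ (\cite{tropp12}, Section 4) gives $\EB Y\le w$.
So the event $Y\le\max\{1,2w\}$ has probability at least $1-\min\{w,\frac12\}\ge e^{-2w}$.
On this event $G$ has at most $2w$ large eigenvalues.

Let $G_1,\dots,G_{16}$ be independent copies of $G$.
Let $P_l$ project onto the span of the eigenvectors of $G_1,\dots,G_l$ with large eigenvalues, and let $P_0=0$.
For $l=1,\dots,16$ we require
\[
\|G_l\|\le2t,\qquad Y(G_l)\le\max\{1,2w\},\qquad\|P_{l-1}G_l\|\le6 .
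\]
If the earlier requirements hold, then $\rk P_{l-1}\le30w$.
Given $G_1,\dots,G_{l-1}$, all three conditions are symmetric and convex.
By Lemma~\ref{lem:gci} and the first inequality, they hold with conditional probability at least $\exp(-\varphi(2t)-32w)$.

Suppose all the requirements hold.
Let $D_l$ be the spectral part of $G_l$ belonging to its large eigenvalues, and let $Q=I-P_{l-1}$.
Then $\|G_l-QG_lQ\|\le12$ and $\|G_l-D_l\|\le\tau$.
So $G_l$ is within $\tau+12$ of $QD_lQ$.
The symmetric matrix $QD_lQ$ has norm at most $2t$, and its range lies in that of $P_l-P_{l-1}$.
These ranges are mutually orthogonal, so
\[
\Big\|\sum_{l=1}^{16}G_l\Big\|\le2t+16(\tau+12)\le4t .
\]
Since $\frac14\sum_lG_l$ has the law of $G$, this proves (\ref{eq:rec}).

The tail bound $\PB\{\|G\|>t\}\le2de^{-t^2/2}$ shows that $16^j\varphi(2^jt)\to0$ as $j\to\infty$.
Iterating (\ref{eq:rec}) therefore gives
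\[
\varphi(t)\le1024\,d\sum_{j\ge0}16^je^{-4^jt^2/512}.
\]
For $t=200\sqrt q$ this is at most $2048\,de^{-78q}\le de^{-q}$.
\qed
\end{proof}

The next lemma combines a comparison argument in the style of Kanter \cite{kanter} with the subtraction step of Beck's partial coloring method \cite{beck}.

\begin{lemma}[Signing Most Coordinates]\label{lem:transfer}
Let $K\subseteq\RB^m$ be closed, convex, and symmetric, with standard Gaussian measure at least $e^{-R}$.
Let $\xi$ be uniform on $\{\pm1\}^m$.
Independently, let $T$ contain each index independently with probability $\alpha\in(0,\frac12]$.
Let $\xi^\circ$ be $\xi$ with the coordinates in $T$ set to zero.
Then $\PB\{\xi^\circ\in2K\}\ge e^{-R/\alpha}$.
\end{lemma}

\begin{proof}
Replace the Gaussian coordinates, one at a time, by variables uniform on $[-1,1]$.
The probability of $K$, given that the coordinate being replaced equals $x$, is even in $x$ and log-concave \cite{prekopa}.
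So it is nonincreasing in $|x|$.
The absolute value of the uniform variable is stochastically smaller than that of the Gaussian, so no replacement lowers the probability of $K$.

A uniform point of $[-1,1]^m$ can be written as $v+\xi/2$, with $v$ uniform on $[-\frac12,\frac12]^m$ and independent of $\xi$.
Hence for some fixed $v$, the set $A=\{\xi:v+\xi/2\in K\}$ has measure at least $e^{-R}$.
Let $\xi'$ be $\xi$ with the coordinates in $T$ flipped.
By Lemma~\ref{lem:rhc} with $B=-A$, both $\xi$ and $-\xi'$ lie in $A$ with probability at least $e^{-R/\alpha}$.
In that case $\xi^\circ=(v+\xi/2)-(v-\xi'/2)\in K-K=2K$.
\qed
\end{proof}

\begin{lemma}[Random Signs]\label{lem:signs}
Let $\Delta=\sum_i\xi_iH_i$ with independent uniform signs $\xi_i$.
\begin{enumerate}
\item[(a)] For $q\ge1$ we have $\PB\{\|\Delta\|\le1000\sqrt q\,\sigma\}\ge\exp(-3de^{-q})$.
\item[(b)] Let $N\ge2$ be an integer, let $q$ be sufficiently large in terms of $N$ alone, and suppose $\|A_i\|^2\le\sigma^2/(4N^3)$ for all $i$.
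Let $P$ be a projector and let $r\ge\max\{1,\rk P,de^{-q}\}$. Then
\[
\PB\big\{\|\Delta\|\le1000\sqrt q\,\sigma\ \text{ and }\ \|P\Delta\|\le15N\sigma\big\}\ge\exp(-re^{3q/N}).
\]
\end{enumerate}
\end{lemma}

It is essential below that the constant $1000$ in (b) does not depend on $N$.

\begin{proof}
Take $\sigma=1$.
Both parts end with the same step.
Let $T$ contain each index independently with probability $\beta$.
Let $\EM$ be an event such that, given $T$ and $1_\EM$, the signs on $T$ are still independent and uniform.
Put $W=\sum_{i\in T}\|A_i\|^2$.
Since $\|A_i\|\le1$ and $2\sum_i\|A_i\|^2=\tr V([m])\le d$, we have $\EB e^W\le e^{\beta d}$.
Lemma~\ref{lem:smallball} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:finish}
\PB\Big(\EM\cap\Big\{\Big\|\sum_{i\in T}\xi_iH_i\Big\|\le6\Big\}\Big)\ge\EB\big[1_\EM e^{-W}\big]\ge\PB(\EM)^2e^{-\beta d}.
\end{equation}

(a) Use Lemma~\ref{lem:gauss} with $2q$ in place of $q$, and Lemma~\ref{lem:transfer} with $\alpha=e^{-q}$.
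The event $\|\sum_{i\notin T}\xi_iH_i\|\le400\sqrt{2q}$ then has probability at least $\exp(-de^{-q})$.
Now apply (\ref{eq:finish}) with $\beta=e^{-q}$.

(b) Put $\alpha=e^{-q/N}$ and $T_0=[m]$.
For $j=1,\dots,N$, form $T_j$ by keeping each element of $T_{j-1}$ independently with probability $\alpha$.
In round $j$ we reveal $T_j$ and the signs on $T_{j-1}\setminus T_j$.
Let $\Delta_j$ be the part of $\Delta$ indexed by $T_{j-1}\setminus T_j$.

{\it Round 1.}
By Lemmas~\ref{lem:gauss} and~\ref{lem:gci}, the set where $\|G\|\le200\sqrt q$ and $\|PG\|\le6$ has Gaussian measure at least $e^{-2r}$.
By Lemma~\ref{lem:transfer}, with probability at least $e^{-2r/\alpha}$,
\begin{equation}\label{eq:round1}
\|\Delta_1\|\le400\sqrt q,\qquad\|P\Delta_1\|\le12 .
\end{equation}
Let $\nu$ be the number of eigenvalues of $V(T_1)$ that are at least $N^{-2}$.
Apply Lemma~\ref{lem:count} to $V(T_1)/\alpha$, with trace bound $\delta'=1/(2N^3\alpha)$ and $\theta=1/(N^2\alpha)$.
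For large $q$,
\[
h(\theta)/\delta'\ge\theta(\ln\theta-1)/\delta'=2q-2N\ln(eN^2)\ge q .
\]
As $4r/\alpha\ge8de^{-q}$, we get $\PB\{\nu\ge4r/\alpha\}\le e^{-4r/\alpha}$.
So (\ref{eq:round1}) and $\nu\le4r/\alpha$ hold together with probability at least $e^{-2r/\alpha}-e^{-4r/\alpha}\ge e^{-4r/\alpha}$.

On this event, let $P'$ project onto the span of the range of $P$ and those $\nu$ eigenvectors, and let $Q=I-P'$.
Then $\rk P'\le5r/\alpha$, and $QV(J)Q\preceq N^{-2}I$ for every $J\subseteq T_1$.

{\it Rounds $j=2,\dots,N$.}
Condition on the earlier rounds and let $G=\sum_{i\in T_{j-1}}g_iH_i$.
Apply the second inequality of Lemma~\ref{lem:gauss} to the matrices $QA_iQ$ with $\sigma=1/N$, and the first inequality to $P'$ with $\sigma=1$.
By Lemma~\ref{lem:gci}, the set where $\|QGQ\|\le200\sqrt q/N$ and $\|P'G\|\le6$ has Gaussian measure at least $e^{-6r/\alpha}$.
By Lemma~\ref{lem:transfer}, with conditional probability at least $e^{-6r/\alpha^2}$, the matrix $\Delta_j$ satisfies twice these bounds.
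In that case
\[
\|\Delta_j\|\le400\sqrt q/N+24,\qquad\|P\Delta_j\|\le12 .
\]

All $N$ rounds succeed with probability at least $e^{-6Nr/\alpha^2}$.
Apply (\ref{eq:finish}) with $T=T_N$ and $\beta=\alpha^N=e^{-q}$.
With probability at least $\exp(-12Nr/\alpha^2-r)$ we obtain
\[
\|\Delta\|\le800\sqrt q+24N+6,\qquad\|P\Delta\|\le12N+6\le15N .
\]
For large $q$, the first bound is at most $1000\sqrt q$ and the probability is at least $\exp(-r/\alpha^3)$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:chernoff}]
It suffices to take $\eta<\frac12$ and prove the bound with $1-2\eta$ in place of $1-\eta$.
Put $w=de^{-(1-\eta)q}$.
If $w<1$ and $e^{-\eta q}\le\frac14$, then (\ref{eq:chernoff}) gives probability at least $1-w/2\ge e^{-w}$.
So we assume $w\ge1$.

\medskip\noindent{\it Step 1: parameters.}
Shrinking the interval if necessary, we may assume $h(\theta_1)=h(\theta_2)=q\delta$.
Put $s=\sqrt{q\delta}$.
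Since $h<1$ on $(0,1)$ and $h(e)=1$, we have $s<1$, $\theta_2<3$, and $\delta<1/q$.

Let $[\theta_1',\theta_2']$ be the interval on which $h\le(1-\eta)s^2$.
Each ratio $|\theta_j-\theta_j'|/s$ is a positive continuous function of $s\in(0,1]$, and it tends to $\sqrt2\,(1-\sqrt{1-\eta})$ as $s\to0$.
So there is $b=b(\eta)\in(0,1]$ such that
\[
|\theta_j-\theta_j'|\ge bs\qquad(j=1,2).
\]
Choose positive integers $k_0$, $L$, and then $N$, depending only on $\eta$, such that
\begin{equation}\label{eq:param}
5000\sum_{k>k_0}\sqrt{(k+1)2^{-k}}\le\frac b4,\qquad
1000\sqrt{\frac{200}L}\le\frac b2,\qquad
N\ge\frac{8k_0L}\eta .
\end{equation}
From now on $q$ is large in terms of these constants, and hence $\delta$ is small.

\medskip\noindent{\it Step 2: generating the sample from signs.}
In both sampling models, $M=M(x):=\sum_ix_iz_iz_i^T$ for fixed vectors $z_i$ with $\|z_i\|^2\le\delta$ and a random $0/1$ vector $x$.
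In the independent model, the indices form one group for each $v_j$, and one index is chosen from each group.
In the other model there is a single group, from which a fixed number of indices is chosen.
Let $p=\EB x$, so that $M(p)=I$.
We generate $x$ by bitwise rounding, as in \cite{doerr,lsv}.

Take a large integer $k_1>k_0$.
Independently in each group, order the indices uniformly at random, let $\pi_i$ be the partial sums of $p$ in that order, draw $u$ uniformly from $[0,1)$, and set
\[
x_i=2^{-k_1}\big(\lfloor2^{k_1}\pi_i+u\rfloor-\lfloor2^{k_1}\pi_{i-1}+u\rfloor\big).
\]
This vector has entries in $[0,1]$, mean $p$, and the same group sums as $p$.
Also $|x_i-p_i|\le2^{-k_1}$.
We take $k_1$ so large that $\|M(x)-I\|\le bs/4$ always.

Next we run levels $k=k_1,k_1-1,\dots,1$.
At the start of level $k$ all entries are multiples of $2^{-k}$.
Each group has an integer sum, so it contains an even number of odd multiples.
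Pair these uniformly at random within each group.
For each pair $(i,j)$ draw a uniform sign $\xi_{ij}$, add $2^{-k}\xi_{ij}$ to $x_i$, and subtract it from $x_j$.

The process is a martingale that keeps the entries in $[0,1]$, preserves group sums, and ends at a $0/1$ vector.
In the independent model, the groups evolve independently and the marginals are $p$.
In the other model, the law of the final vector is invariant under permutations.
In both cases the final vector has the required law.
At any time, $M(x)$ is the conditional expectation of the final matrix $M$.

The pair $(i,j)$ changes $M(x)$ by $\xi_{ij}\cdot\frac12(A_{ij}+A_{ij}^T)$, where
\[
A_{ij}=2^{-k}(z_i+z_j)(z_i-z_j)^T .
\]
This matrix has rank at most one, and
\begin{equation}\label{eq:pair}
\|A_{ij}\|\le\delta,\qquad
A_{ij}A_{ij}^T+A_{ij}^TA_{ij}\preceq8\delta\,4^{-k}(z_iz_i^T+z_jz_j^T).
\end{equation}
Paired entries are at least $2^{-k}$.
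So if $M(x)\preceq3I$ at the start of level $k$, then
\begin{equation}\label{eq:mass}
\sum_{(i,j)}2^{-k}(z_iz_i^T+z_jz_j^T)\preceq3I .
\end{equation}

\medskip\noindent{\it Step 3: the levels $k>k_0$.}
As long as $M(x)\preceq3I$, (\ref{eq:pair}) and (\ref{eq:mass}) allow us to apply Lemma~\ref{lem:signs}(a) to level $k$, with $\sigma^2=24\delta2^{-k}$ and with $q+k$ in place of $q$.
With conditional probability at least $\exp(-3de^{-q-k})$, the level changes $M(x)$ by at most $5000s\sqrt{(k+1)2^{-k}}$ in norm.
By (\ref{eq:param}), these bounds keep $\|M(x)-I\|\le bs/2$, and in particular $M(x)\preceq3I$.
Let $\EM_0$ be the event that they hold for all $k>k_0$.
Then
\[
\PB(\EM_0)\ge\exp(-2de^{-q})\ge e^{-8w}.
\]

\medskip\noindent{\it Step 4: the levels $k\le k_0$.}
We divide each of these levels into $L$ steps.
Suppose $M(x)\preceq3I$ at the start of the level.
The vectors $w_{ij}=2^{-k/2}(z_i;z_j)\in\RB^{2d}$ have $\|w_{ij}\|^2\le\delta\le1/L$, and (\ref{eq:mass}) gives $\sum w_{ij}w_{ij}^T\preceq6I$.
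By Lemma~\ref{lem:mss}(c), the pairs split into $L$ classes, on each of which $\sum w_{ij}w_{ij}^T\preceq(24/L)I$.
Adding the two diagonal blocks and using (\ref{eq:pair}), we see that each class $J$ has
\[
V(J)\preceq\sigma^2I,\qquad\sigma^2=200\delta/L .
\]
If $M(x)\preceq3I$ fails, we use any partition into $L$ classes.
One step reveals and applies the signs of one class.
This does not alter the law of the final vector.

Let $M_l$ be the value of $M(x)$ after $l$ of these $k_0L$ steps.
Let $P_l$ project onto the eigenvectors of $M_l$ with eigenvalues outside $[\theta_1',\theta_2']$.
Let $\EM_{l+1}$ be the event that $\EM_l$ holds and that $\Delta=M_{l+1}-M_l$ satisfies
\begin{equation}\label{eq:step}
\|\Delta\|\le bs/2,\qquad\|P_l\Delta\|\le\omega:=15N\sigma .
\end{equation}

We claim that on $\EM_l$ the spectrum of $M_l$ lies within distance $bs/2+2l\omega$ of $[\theta_1',\theta_2']$.
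This holds for $l=0$.
For the induction, put $Q=I-P_l$.
The matrix $M_l+Q\Delta Q$ is block diagonal.
On the range of $P_l$ it equals $M_l$, and on the range of $Q$ its spectrum lies within $bs/2$ of $[\theta_1',\theta_2']$.
It differs from $M_{l+1}$ by at most $2\omega$ in norm.
This proves the claim.

Since $\sqrt\delta=s/\sqrt q$, we have $2k_0L\omega\le bs/2$ for large $q$.
So on $\EM_l$,
\[
\theta_1I\preceq M_l\preceq\theta_2I\preceq3I .
\]
In particular, the partitions above are available on these events, and $\EM_{k_0L}$ implies the event in the theorem.

\medskip\noindent{\it Step 5: the probability.}
Put $R_l=8we^{4lq/N}\ge8$.
We show by induction that $\PB(\EM_l)\ge e^{-R_l}$.
Step 3 gives the case $l=0$.

Since $M_l$ is a conditional expectation of $M$, Lemma~\ref{lem:count} applies to it at $\theta_1'$ and at $\theta_2'$.
As $2R_l\ge8w$, it gives the unconditional bound $\PB\{\rk P_l>4R_l\}\le2e^{-2R_l}$.
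Hence
\[
\PB\big(\EM_l\cap\{\rk P_l\le4R_l\}\big)\ge e^{-R_l}-2e^{-2R_l}\ge e^{-2R_l}.
\]
On this event we apply Lemma~\ref{lem:signs}(b) to the next step, conditionally on the past and the current pairing, with $r=4R_l$.
Its hypothesis holds because $\|A_{ij}\|^2\le\delta^2\le\sigma^2/(4N^3)$ for small $\delta$.
Its conclusion implies (\ref{eq:step}), because $1000\sqrt q\,\sigma\le bs/2$ by (\ref{eq:param}).
So for large $q$,
\[
\PB(\EM_{l+1})\ge\exp\big(-2R_l-4R_le^{3q/N}\big)\ge e^{-R_{l+1}} .
\]
Finally, (\ref{eq:param}) gives $R_{k_0L}\le8we^{\eta q/2}\le de^{-(1-2\eta)q}$ for large $q$.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regression}}\label{sec:p2}

\begin{proof}
It suffices to take $\eta\le\frac12$ and prove the bound with $(1-\eta)^3$ in place of $1-\eta$.
Let $\rho=y^\perp/\|y^\perp\|$, or $\rho=0$ if $y^\perp=0$.
Then $\sum_i\rho_iu_i=0$ and $\|\rho\|\le1$.

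We first consider a set $\CM$ that contains each index $i$ independently with probability $p_i>0$, where
\begin{equation}\label{eq:prob}
p_i=1\quad\text{or}\quad l_i\le\delta p_i\qquad\text{for each }i .
\end{equation}
Put
\[
M=\sum_{i\in\CM}\frac{u_iu_i^T}{p_i},\qquad g=\sum_{i\in\CM}\frac{\rho_iu_i}{p_i},\qquad w=de^{-(1-\eta)^2/\delta}.
\]
Let $\theta\in(0,1)$ solve $h(\theta)=1-\eta$, and let $\lambda=\min\{\theta/4,\eta/8\}$.
We claim that, if $6\sqrt{2\delta/\eta}\le\frac14$, then
\begin{equation}\label{eq:claim}
\PB\big\{M\succeq\lambda I\ \text{ and }\ \|g\|\le12\sqrt{\delta/\eta}\big\}\ge0.75\,e^{-w}.
\end{equation}

Write the indicator of $i\in\CM$ as $\chi_i+(1-\chi_i)\zeta_i$, with independent Bernoulli variables $\chi_i$ and $\zeta_i$.
If $p_i=1$, both equal $1$ and we put $p_i'=1$.
Otherwise
\[
\EB\chi_i=(1-\eta)p_i,\qquad\EB\zeta_i=p_i':=\frac{\eta p_i}{1-(1-\eta)p_i}\in[\eta p_i,p_i].
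\]
Define $M_1=\sum_i\chi_iu_iu_i^T/p_i$ and $M_2=\sum_i\zeta_iu_iu_i^T/p_i'$.
Then $M\succeq M_1$ and $M\succeq\eta M_2$.

\medskip\noindent{\it The first stage.}
Let $P$ project onto the eigenvectors of $M_1$ with eigenvalues at most $(1-\eta)\theta$.
Cut the deterministic terms of $M_1$ into pieces of trace at most $\delta$, and apply Lemma~\ref{lem:count} to $M_1/(1-\eta)$ with $k=\lceil30w\rceil$.
This gives $\rk P\le30w$ with probability at least $1-e/30>0.9$.

Let $\bar g=\EB[g\,|\,\chi]$.
Since $\EB g=0$, (\ref{eq:prob}) gives
\[
\EB\|\bar g\|^2\le\EB\|g\|^2=\sum_i(p_i^{-1}-1)\,l_i\rho_i^2\le\delta .
\]
So with probability at least $0.8$ we have both $\rk P\le30w$ and $\|\bar g\|^2\le10\delta$.
Fix such a $\chi$.

\medskip\noindent{\it The second stage.}
Put
\[
\xi_i=\zeta_i/p_i'-1,\qquad
\tilde\rho_i=(1-\chi_i)\frac{p_i'}{p_i}\rho_i,\qquad
a_i=(Pu_i;\tilde\rho_i)\in\RB^{d+1},\qquad A_i=a_iu_i^T .
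\]
Then
\[
\sum_i\xi_iA_i=\begin{pmatrix}P(M_2-I)\\(g-\bar g)^T\end{pmatrix}.
\]
By (\ref{eq:prob}), the variance $\tau_i^2$ of $\xi_i$ satisfies $\tau_i^2l_i\le\delta/\eta$.
Also $\|\tilde\rho\|\le1$.
Therefore
\begin{align*}
\sum_i\tau_i^2A_iA_i^T&\preceq\frac\delta\eta\sum_ia_ia_i^T\preceq\frac{2\delta}\eta I,\\
\sum_i\tau_i^2A_i^TA_i&\preceq\sum_i\tau_i^2(l_i+\tilde\rho_i^2)\,u_iu_i^T\preceq\frac{2\delta}\eta I,\\
\sum_i\tau_i^2\|A_i\|^2&\le\frac\delta\eta\,(\rk P+1).
\end{align*}
Apply Lemma~\ref{lem:smallball} with $\sigma^2=2\delta/\eta$.
With conditional probability at least $\exp(-(30w+1)/36)$ we get $\|P(M_2-I)\|\le\frac14$ and $\|g-\bar g\|\le6\sqrt{2\delta/\eta}$.
The second bound gives $\|g\|\le12\sqrt{\delta/\eta}$.

Now let $x$ be a unit vector and let $a=Px$.
If $\|a\|^2\le\frac12$, then $x^TM_1x\ge(1-\eta)\theta/2\ge\theta/4$.
Otherwise we use $a^TM_2x\ge\|a\|^2-\|a\|/4$ and $a^TM_2a\le\frac54\|a\|^2$.
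The Cauchy--Schwarz inequality gives
\[
x^TM_2x\ge\frac{(a^TM_2x)^2}{a^TM_2a}\ge\frac45\Big(\|a\|-\frac14\Big)^2\ge\frac18 .
\]
In both cases $x^TMx\ge\lambda$.
Since $0.8\,e^{-1/36}>0.75$, this proves (\ref{eq:claim}).

\medskip\noindent{\it Leverage score sampling.}
Rows with $l_i=0$ play no role, and the others satisfy (\ref{eq:prob}) with $\delta=d/c\le\epsilon/C$.
On the event in (\ref{eq:claim}) we have $\|M^{-1}g\|^2\le144\delta/(\eta\lambda^2)\le\epsilon$ if $C$ is large.
Lemma~\ref{lem:det} gives the result.

\medskip\noindent{\it Uniform sampling.}
Take all $p_i$ equal to $p=(1-\eta)c/n$.
Then (\ref{eq:prob}) holds with $\delta=\mu d/((1-\eta)c)\le2\epsilon/C$.
Add uniformly random indices to $\CM$, or remove them, until there are exactly $c$.
By symmetry, the resulting set $\CM'$ is a uniform $c$-subset.

We have $w\le d\le c/C$.
So for large $C$, the scalar Chernoff bound gives $\PB\{|\CM|>c\}\le e^{-\eta^2c/6}\le0.05e^{-w}$.
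Thus, with probability at least $0.7e^{-w}$, the event in (\ref{eq:claim}) holds and $|\CM|\le c$.
Condition on such a set $\CM$.

Let $M'$ and $g'$ be defined like $M$ and $g$, with $\CM'$ in place of $\CM$.
Then $M'\succeq M\succeq\lambda I$.
The added indices are a uniform sample of a fraction $f\le c/n$ of the complement of $\CM$.
The sum of $\rho_iu_i/p$ over that complement is $-g$.
So $g'$ has conditional mean $(1-f)g$, and its conditional mean square deviation is at most
\[
\frac f{p^2}\sum_il_i\rho_i^2\le\frac{\delta}{1-\eta}\le2\delta .
\]
With conditional probability at least $0.9$ we therefore have $\|g'\|\le12\sqrt{\delta/\eta}+\sqrt{20\delta}$.
For large $C$ this gives $\|(M')^{-1}g'\|^2\le\epsilon$.
A common rescaling of the rows does not change $\tilde\beta_S$, so Lemma~\ref{lem:det} applies.
The total probability is at least $0.63e^{-w}$, with $w=d\exp(-(1-\eta)^3c/(\mu d))$.
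\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:optimal}}\label{sec:p3}

\begin{proof}
Both parts use the standard coupon collector example.

(a) For each $j\in[d]$ take $b$ independent vectors, each equal to $\sqrt\delta\,e_j$ with probability $1/(b\delta)$ and to zero otherwise.
Then $M$ is diagonal with independent entries.
Let $\pi$ be the probability that a given entry lies outside $[\theta_1,\theta_2]$.
As $b\to\infty$, each entry converges in total variation to $\delta$ times a Poisson variable with mean $1/\delta$.
By Cram\'er's theorem, the limiting value of $\pi$ is $e^{-(1+o(1))q}$ as $\delta\to0$.
So $\pi\ge e^{-(1+\eta)q}$ for small $\delta$ and large $b$.
The success probability is $(1-\pi)^d\le e^{-d\pi}$.

(b) Let $b=n/(\mu d)$.
Let $X$ consist of $b$ copies of each row of $I_d$, followed by zero rows, so that its coherence is $\mu$.
Let $y=X(1,\dots,1)^T$.
Then $y^\perp=0$, and (\ref{eq:goal}) holds only if the sample contains a copy of each of the $d$ rows.
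Uniform sampling misses all copies of a given row with probability
\[
\pi=\prod_{j=0}^{c-1}\Big(1-\frac b{n-j}\Big)\ge\exp\Big(-\frac{cb}{n-c-b}\Big)\ge e^{-(1+\eta)c/(\mu d)}.
\]
The indicators of a uniform subset are negatively associated \cite{jdp}.
So all $d$ rows are hit with probability at most $(1-\pi)^d\le e^{-d\pi}$.
For leverage score sampling with $\mu=1$, the $d$ events are independent and $\pi=(1-c/n)^b\ge\exp(-cb/(n-c))$, so the same bound holds.
\qed
\end{proof}

\end{document}
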